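# Minimax estimation of the invariant density of a diffusion under ordinary smooth noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic diffusion in $\mathbb R^d$ with unit diffusion matrix is sampled $n$ times at step $\Delta_n$, with independent errors of known law and size $\tau_n$. For Gaussian errors, Maillet and Szymanski estimate an $\alpha$-smooth invariant density by preaveraging, at a cost $(\tau_n^2\Delta_n)^{\alpha/2}$ in pointwise quadratic risk. We determine how far this can be improved for regular, strictly positive error densities whose Fourier transform decays like $|u|^{-\gamma}$, $\gamma\ge d+1$, such as the Laplace density. We assume that $\alpha\ge2$, that the drift is $(\alpha-1)$-smooth, that $\Delta_n\le\tau_n^2\le1$, and that $\Delta_n^{-1}$ and $n\Delta_n$ grow polynomially. The minimax exponent is found throughout this range. Whenever preaveraging can be beaten by a power of $n$, the minimax risk is, up to constants, the continuous-time rate plus the classical deconvolution rate for $n(\tau_n^2/\Delta_n)^{d/4}$ independent observations. Dependence thus increases the effective sample size. A one-dimensional example shows that two error laws whose characteristic functions have the same modulus can have different minimax exponents.

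## 1. Introduction

### 1.1. Setting

Let $X$ be the stationary solution in $\mathbb R^d$ of $dX_t=b(X_t)\,dt+dW_t$, with invariant density $\mu^b$. We observe
$$Y_i=X_{i\Delta_n}+\tau_n\xi_i,\qquad i=0,\dots,n,$$
where the $\xi_i$ are i.i.d. with known density $f$ and independent of $X$. The goal is to estimate $\mu^b(x)$ at a fixed point, as $\Delta_n\to0$ and $T_n=n\Delta_n\to\infty$.

An average of neighbouring observations locates the diffusion to within
$$\ell_n=(\tau_n^2\Delta_n)^{1/4}.$$
Maillet and Szymanski [MS24] build a kernel estimator on such averages. For Gaussian errors, isotropic smoothness $\alpha$ and $\tau_n^2\ge\Delta_n$, their risk bound is $v_n+\ell_n^{2\alpha}$. Here $v_n$ is the rate for a continuous noiseless record:
$$v_n=T_n^{-1}\ \ (d=1),\qquad v_n=T_n^{-1}\log T_n\ \ (d=2),\qquad v_n=T_n^{-2\alpha/(2\alpha+d-2)}\ \ (d\ge3).$$
They give no lower bound, and they close by arguing that preaveraging carries over to non-Gaussian errors.

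If the Fourier transform of $f$ decays like $|u|^{-\gamma}$, a second method has a polynomial rate. Deconvolution of the individual observations gives $(\tau_n^{2\gamma}/n)^{2\alpha/(2\alpha+2\gamma+d)}$. One might expect the better of the two methods to be optimal. We show that it is not, and that the relevant bandwidth is
$$h_n=\Big(\frac{\tau_n^{2\gamma}}{n}\Big(\frac{\ell_n}{\tau_n}\Big)^d\Big)^{1/(2\alpha+2\gamma+d)}.\tag{1}$$

### 1.2. Motivation and related work

For noiseless data, the rate $v_n$ is studied in [DR07, AG21]. A lower bound reflecting discrete sampling is proved for $d=1$ in [AG22], by perturbing the diffusion coefficient. That option is not available here. Preaveraging comes from volatility estimation [JLMPV09] and is applied to the drift in [Sch11].

Deconvolution kernels go back to [SC90], and Fan [Fan91] proved their optimality for independent scalar data. Work on mixing sequences, such as [CDT06], gives conditions under which the independent-data rates are preserved. We know of no earlier result in which a diffusion signal improves those rates, nor of a lower bound that captures the noise in the present model. Our assumptions cover the density proportional to $e^{-|y|}$, which is the standard mechanism for privatizing planar locations [ABCP13].

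The lower bound borrows several ideas. Revealing the hidden process at the ends of blocks is a device of [GJ01, GG08]. Alternatives with a narrow spectrum are classical in deconvolution, see [BT04]. We also use Hoeffding's orthogonal decomposition. The main obstacle is familiar from homogenization [PS07]: an oscillating potential changes the large-scale motion at second order in its amplitude, and this change is visible through the noise.

### 1.3. Contributions

The following results hold under Assumptions 1–3 below, except that the last one also involves an error density that vanishes.

- **A lower bound.** The minimax risk is at least of order $v_n+(h_n\wedge n^{-\varepsilon}\ell_n)^{2\alpha}$ for every small $\varepsilon>0$. We vary only the phase of an oscillating potential, which leaves its large-scale effects unchanged to any prescribed order.

- **A matching estimator.** We deconvolve $Y_i$ only when its neighbours indicate that the diffusion is near $x$. After a calibration step, the risk is of order $v_n+h_n^{2\alpha}$ whenever $h_n\le n^{-\varepsilon}\ell_n$, with no logarithmic loss.

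- **The range in which preaveraging is optimal.** We prove the bound $v_n+\ell_n^{2\alpha}$ for our error laws. It has the optimal exponent when $h_n\ge\ell_n$.

- **Fourier decay does not determine the rate.** For $d=1$ and $\tau_n=1$, Laplace and Gamma errors with the same Fourier modulus have different minimax exponents on an explicit range of sampling steps.

### 1.4. Organization of the paper

Section 2 states the assumptions. Section 3 contains two estimates on the hidden process. The estimators are built in Section 4, and the minimax results are in Section 5. Section 6 discusses the rates. The proofs are in Appendices A–C.

## 2. Statistical and probabilistic framework

### 2.1. Notation

The norm $\|\cdot\|_{C^\beta}$ controls the derivatives of order less than $\beta$ and the Hölder seminorm of the highest ones, with exponent in $(0,1]$. We write $\mathcal Fg(u)=\int e^{-iu\cdot y}g(y)\,dy$ and $K_h=h^{-d}K(\cdot/h)$. Set $\varphi_d(h)=1$, $\log(e/h)$ or $h^{2-d}$ according as $d=1$, $d=2$ or $d\ge3$.

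The symbols $\mathbb P,\mathbb E$ refer to the stationary process, $\mathbb P_y,\mathbb E_y$ to the process started at $y$, and $P_t$ to its semigroup. We often drop the index $n$ from $\Delta_n,\tau_n,\ell_n,T_n$. Constants $c,C$ depend on neither $n$ nor $b$, and all statements are for $n$ large. A quantity is $O(n^{-\infty})$ if it is $O(n^{-k})$ for every $k$.

### 2.2. The diffusion model

**Assumption 1.** Fix $\alpha\ge2$ and $\mathcal L\ge1$. The drift belongs to the class $\Sigma$ of those $b$ such that, for all $y$,
$$|b(0)|\le\mathcal L,\quad \|b-b(y)\|_{C^{\alpha-1}(B(y,1))}\le\mathcal L,\quad \langle b(y),y\rangle\le\mathcal L-|y|/\mathcal L,\quad \|\mu^b\|_{C^\alpha}\le\mathcal L.$$

This is the fully isotropic case of [MS24], with a uniform bound on the smoothness of the drift. Reversibility is not assumed.

We use the following standard facts, which hold uniformly over $\Sigma$. With $p_t$ the transition density,
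$$p_t(y,y')\le C(t\wedge1)^{-d/2},\qquad \|P_t(y,\cdot)-\mu^b\|_{TV}\le Ce^{C|y|-ct},\qquad \mu^b(x)\ge c.\tag{2}$$
The first follows from the two-sided Gaussian bounds of [MPZ21, Theorem 1.2]. The second is Harris's theorem with Lyapunov function $\exp(c\sqrt{1+|y|^2})$, see [MS24, Appendix A]. The third follows from the Gaussian lower bound and tightness. By Gronwall's lemma, for $t\le1$,
$$\sup_{u\le t}|X_u-X_0|\le Ct(1+|X_0|)+C\sup_{u\le t}|W_u|.\tag{3}$$
These facts are stable under translation, so we place the origin at $x$ from now on.

### 2.3. The statistical model

**Assumption 2.** The density $f$ is centred, $\mathbb Ee^{c|\xi_0|}<\infty$ for some $c>0$, and:

1. $|\mathcal Ff(u)|\asymp(1+|u|)^{-\gamma}$ for some $\gamma\ge d+1$;
2. $f>0$ and $\log f$ is Lipschitz;
3. outside a compact set, $f$ is smooth and each of its derivatives is bounded by a multiple of $f$.

The densities with $\mathcal Ff(u)=(1+|u|^2)^{-\gamma/2}$, $\gamma\ge d+1$, are examples. The case $\gamma=d+1$ is $f\propto e^{-|y|}$.

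**Assumption 3.** For some $\varepsilon>0$, we have $n^{-1+\varepsilon}\le\Delta_n\le n^{-\varepsilon}$ and $\Delta_n\le\tau_n^2\le1$.

One may always decrease $\varepsilon$. Note that $\sqrt\Delta\le\ell\le\tau$, $\ell^2\le n^{-\varepsilon/2}$ and $h_n\ge1/n$. The minimax risk is
$$\mathcal R_n^*=\inf_{\widehat\mu}\sup_{b\in\Sigma}\mathbb E|\widehat\mu-\mu^b(0)|^2 .$$

## 3. Localization of the hidden process

Let $p=\lceil\ell^2/\Delta\rceil$ and $\lambda=(\log n)^2$. Define
$$\overline Y_i=\frac1p\sum_{j=p}^{2p-1}Y_{i+j},\qquad m_R(y)=\mathbb P_y(|\overline Y_0|\le R).$$
We call the event $\{|\overline Y_i|\le R\}$ a *gate*. It does not involve $\xi_i$. The delay of $p$ steps lets the semigroup smooth $m_R$.

The two lemmas of this section use Assumptions 1 and 3. Of the noise they require only that it is centred with an exponential moment.

**Lemma 1.**

(i) For $\ell\le R\le1$ and $j\in\{0,1\}$, we have $\mathbb E[|X_0|^j\mathbf 1_{|\overline Y_0|\le R}]\le CR^{d+j}$.

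(ii) There is a constant $A\ge1$ with $m_{A\ell}(0)\ge1/2$. Moreover, $\sup_{|y|\le\ell}(1-m_{\lambda\ell}(y))=O(n^{-\infty})$.

(iii) Fix a non-integer $\alpha'\in(\alpha,\alpha+1)$ and an integer $M>\alpha'$. For every $R$ there is a polynomial $Q$ of degree less than $M$ such that, for $|y|\le\ell$,
$$|m_R(y)-Q(y)|\le C(|y|/\ell)^M+C\ell^\alpha(|y|/\ell)^{\alpha'},\qquad |Q(y)-Q(0)|\le C|y|/\ell .$$

**Lemma 2.** Let $G_0$ be a bounded function of the path and the errors on the time interval $[0,1]$. Let $G_k$ be its shift by $k\delta$, where $\delta\le1$ is a multiple of $\Delta$. Suppose that, for some $h\le1$,
$$\int\mathbb E_y[|G_0|(1+|X_1|)]\,dy\le C,\qquad \mathbb E|G_0G_k|\le C(h^2\vee k\delta)^{-d/2}\quad\text{for }0\le k\delta\le2.$$
Then $\operatorname{Var}(N^{-1}\sum_{k<N}G_k)\le C(Nh^d)^{-1}+C\varphi_d(h)/(N\delta)$.

## 4. Estimation of the invariant density

### 4.1. Construction of the estimator

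Fix an integer $M>\alpha+1$ with $\varepsilon M>\alpha$. Let $K$ be smooth, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,2M$. Define $K_h^\dagger$ by $\mathcal FK_h^\dagger(u)=\mathcal FK(hu)/\mathcal Ff(-\tau u)$. Then, for $h\le\tau$,
$$\mathbb EK_h^\dagger(y+\tau\xi_0)=K_h(y),\qquad \|K_h^\dagger\|_2^2\le Ch^{-d}(\tau/h)^{2\gamma}.\tag{4}$$

**Gating.** Set
$$\widehat\Gamma(R,h)=\frac1{n-2p+1}\sum_{i=0}^{n-2p}\mathbf 1_{|\overline Y_i|\le R}\,K_h^\dagger(Y_i).$$
Without the gate, every $Y_i$ near $0$ adds variance, and most such observations are made while $X$ is at distance of order $\tau$. By (4), those times contribute nothing to the mean. The gate discards them.

**Calibration.** A gate of radius $\lambda\ell$ loses almost no signal, but costs a logarithmic factor in variance. A gate of radius $A\ell$ has the right variance, but keeps only an unknown fraction $m_{A\ell}(0)$ of the signal. By Lemma 1(iii), that fraction can be estimated with a larger bandwidth. Let $\widehat m$ be the projection onto $[1/2,1]$ of the ratio
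$$\widehat\Gamma(A\ell,\lambda h_n)\big/\widehat\Gamma(\lambda\ell,\lambda h_n),$$
with $\widehat m=1$ if the denominator vanishes. The estimator is
$$\widehat\mu_n=\widehat\Gamma(A\ell,h_n)/\widehat m .$$

### 4.2. Properties of the estimator

Assumptions 1–3 are in force.

**Proposition 1.** For $h\le\ell\le R\le1$, we have $\mathbb E\widehat\Gamma(R,h)=\int K_h\,m_R\,\mu^b$ and
$$\operatorname{Var}\widehat\Gamma(R,h)\le C\Big(\frac R\tau\Big)^d\frac{\tau^{2\gamma}}{nh^{2\gamma+d}}+C\frac{\varphi_d(h)}T.$$

**Proposition 2.** If $h_n\le n^{-\varepsilon}\ell_n$, then $\sup_{b\in\Sigma}\mathbb E|\widehat\mu_n-\mu^b(0)|^2\le C(v_n+h_n^{2\alpha})$.

For the remaining range, we adapt the preaveraging and Richardson extrapolation of [MS24] to our error laws.

**Proposition 3.** A preaveraged kernel estimator has risk at most $C(v_n+\ell_n^{2\alpha})$, uniformly over $\Sigma$.

## 5. Lower bounds and minimax rates

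In this section $\mathcal L$ exceeds a constant that depends only on $d$, $\alpha$ and $x$.

**Theorem 1 (Lower bound).** Under Assumptions 1–3,
$$\mathcal R_n^*\ge c\big(v_n+(h_n\wedge n^{-\varepsilon}\ell_n)^{2\alpha}\big).$$
The same bound holds if $\Sigma$ is restricted to gradient drifts.

Combining it with Propositions 2 and 3 gives the main result.

**Theorem 2 (Minimax rate).** Let Assumptions 1–3 hold.

(i) If $h_n\le n^{-\varepsilon}\ell_n$, then
$$\mathcal R_n^*\asymp v_n+\Big(\frac{\tau_n^{2\gamma}}{n\,(\tau_n^2/\Delta_n)^{d/4}}\Big)^{2\alpha/(2\alpha+2\gamma+d)} .$$

(ii) Otherwise, $c(v_n+n^{-2\alpha\varepsilon}\ell_n^{2\alpha})\le\mathcal R_n^*\le C(v_n+\ell_n^{2\alpha})$.

Since $\varepsilon$ can be taken arbitrarily small, the exponent is determined everywhere.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $\Delta_n=n^{-\theta}$ and $\tau_n=n^{-\kappa}$, where $0<\theta<1$ and $0\le\kappa\le\theta/2$. Then $\mathcal R_n^*=n^{-\rho+o(1)}$ with $\rho=\min\{\rho_0,\max\{\rho_1,\rho_2\}\}$, where
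$$\rho_0=\frac{2\alpha(1-\theta)}{2\alpha+(d-2)_+},\qquad \rho_1=\frac{\alpha(2\kappa+\theta)}2,\qquad \rho_2=\frac{2\alpha\big(1+2\gamma\kappa+d(\theta-2\kappa)/4\big)}{2\alpha+2\gamma+d}.$$

The lower bound can fail if $f$ is allowed to vanish.

**Proposition 4 (Same Fourier modulus, different rates).** Let $d=1$, $\tau_n=1$ and $\Delta_n=n^{-\theta}$ with $0<\theta<2/(\alpha+2)$. Let $E_1,E_2$ be independent standard exponential variables. Both $E_1-E_2$ and $E_1+E_2-2$ have $|\mathcal Ff(u)|=(1+u^2)^{-1}$. For the first error law,
$$\mathcal R_n^*\asymp n^{-2\alpha(1+\theta/4)/(2\alpha+5)}.$$
For the second, the minimax risk is smaller by a power of $n$:
$$\mathcal R_n^*\le Cn^{-(1-\theta)}+C(\log n)^4\,n^{-2\alpha(1+\theta/2)/(2\alpha+5)}.$$

## 6. Concluding remarks

### The three regimes

For $\tau_n=1$ and $\Delta_n=n^{-\theta}$, put $\theta_1=2/(\alpha+\gamma)$ and $\theta_2=4/(2\alpha+2+\max(d,2))$. The results read as follows.

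| Range | Minimax risk | Estimator |
|---|---|---|
| $0<\theta<\theta_1$ | $\asymp n^{-2\alpha(1+d\theta/4)/(2\alpha+2\gamma+d)}$ | gated deconvolution |
| $\theta_1\le\theta<\theta_2$ | $n^{-\alpha\theta/2+o(1)}$ | preaveraging |
| $\theta_2\le\theta<1$ | $\asymp v_n$ | preaveraging |

In the first range, the risk is polynomially smaller than both the preaveraging rate and the classical deconvolution rate. For fixed $n$, it decreases as the observations become more dependent. Unlike $\ell_n^{2\alpha}$, it depends on the dimension.

For example, take scalar Laplace errors, $\alpha=2$ and $\theta=1/3$. Preaveraging gives $n^{-9/27}$, deconvolution gives $n^{-12/27}$, and the minimax rate is $n^{-13/27}$.

### Scope

In the middle range only the exponent is identified. The estimators use $\alpha$, $\tau_n$ and $f$. Assumption 2 excludes Gaussian errors and, for $d\ge2$, errors with independent Laplace coordinates. We do not claim that the second bound of Proposition 4 is sharp.

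## Appendix A. Proof of the results of Section 3

### A.1. Proof of Lemma 1

We have $\ell^2\le p\Delta\le2\ell^2$ and $\tau/\sqrt p\le\ell$. By (3),
$$|\overline Y_0-X_0|\le C\ell^2(1+|X_0|)+\ell Z,$$
where $Z\ge0$ is independent of $X_0$ and $\mathbb Ee^{cZ}\le C$. This gives (ii). On the gate, $|X_0|\le C(R+\ell Z)$. Since $\mu^b$ is bounded, (i) follows.

For (iii), write $m_R=P_{p\Delta}m^0$ with $0\le m^0\le1$. The function $u(t,z)=P_{\ell^2t}m^0(\ell z)$ is bounded by one and solves
$$\partial_tu=\tfrac12\nabla^2u+\mathsf b\cdot\nabla u,\qquad \mathsf b(z)=\ell b(\ell z),$$
where $\nabla^2$ is the Laplacian. Let $\mathsf p$ be the Taylor polynomial of $\mathsf b$ at $0$ of degree less than $\alpha-1$. Its coefficients are bounded, and $\|\mathsf b-\mathsf p\|_{C^{\alpha-1}(B(0,4))}\le C\ell^\alpha$.

We use the global and interior Schauder estimates [LSU68, Chapter IV, Theorems 5.1 and 10.1]: coefficients and source of parabolic Hölder order $\alpha'-2$ give a solution of order $\alpha'$. Here $0<\alpha'-2<\alpha-1$.

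Put $\mathcal O_j=(2^{-j},3)\times B(0,j)$. The norm of order $\alpha'$ of $u$ on $\mathcal O_3$ is bounded. Let $\chi$ be a smooth cutoff, equal to one on $\mathcal O_2$ and vanishing near the parabolic boundary of $\mathcal O_3$. Cut $\mathsf p$ off smoothly outside $B(0,3)$, and solve
$$\partial_tu_1=\tfrac12\nabla^2u_1+\mathsf p\cdot\nabla u_1+\chi\,(\mathsf b-\mathsf p)\cdot\nabla u,\qquad u_1(0,\cdot)=0.$$
The norm of order $\alpha'$ of $u_1$ is at most $C\ell^\alpha$. On $\mathcal O_2$, the difference $u-u_1$ solves a homogeneous equation with smooth coefficients. Hence each of its derivatives is bounded on $\mathcal O_1$.

At $t=p\Delta/\ell^2\in[1,2]$, add the Taylor polynomial of $u-u_1$ of degree $M-1$ and that of $u_1$ of degree $\lfloor\alpha'\rfloor$. Substituting $z=y/\ell$ gives $Q$. ∎

### A.2. Proof of Lemma 2

Since $\mathbb E|G_0|\le C$, the covariances with $k\delta\le2$ sum to at most $Ch^{-d}+C\varphi_d(h)/\delta$.

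By (2), the function $\psi=P_1(\mathbb E_\cdot G_0)$ is bounded by $C$. For $k\delta>2$,
$$|\operatorname{Cov}(G_0,G_k)|=\big|\mathbb E\big[G_0\big(P_{k\delta-2}\psi(X_1)-\mu^b(\psi)\big)\big]\big|\le C\,\mathbb E\big[|G_0|\,(1\wedge e^{C|X_1|-ck\delta})\big].$$
The sum of these terms is at most $C\delta^{-1}\mathbb E[|G_0|(1+|X_1|)]\le C/\delta$. ∎

## Appendix B. Proof of Propositions 1 to 4

### B.1. Proof of Proposition 1

Write $K_h^\dagger(Y_i)=K_h(X_{i\Delta})+e_i$. By (4), $e_i$ is centred given $X$ and all errors other than $\xi_i$. This gives the formula for the mean.

The variables $\mathbf 1_{|\overline Y_i|\le R}\,e_i$ are orthogonal, because for $i<j$ only the factor $e_i$ of their product depends on $\xi_i$. Each has second moment at most
$$\mathbb P(|\overline Y_0|\le R)\,\tau^{-d}\|f\|_\infty\|K_h^\dagger\|_2^2\le C(R/\tau)^dh^{-d}(\tau/h)^{2\gamma}.\tag{5}$$

For the other part, apply Lemma 2 with $G_0=\mathbf 1_{|\overline Y_0|\le R}K_h(X_0)$ and $\delta=\Delta$. Its hypotheses follow from $|G_0|\le|K_h(X_0)|$, (2) and (3). The resulting term $(nh^d)^{-1}$ is dominated by the first term in the statement. ∎

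### B.2. Proof of Proposition 2

Let $\widehat\Gamma_1=\widehat\Gamma(A\ell,h_n)$, $\widehat\Gamma_2=\widehat\Gamma(A\ell,\lambda h_n)$ and $\widehat\Gamma_3=\widehat\Gamma(\lambda\ell,\lambda h_n)$, with means $\Gamma_1,\Gamma_2,\Gamma_3$. Since $1/n=\ell^4/(\tau^2T)$, definition (1) gives
$$h_n^{2\alpha}=\frac{h_n^{2-d}}T\Big(\frac\tau\ell\Big)^{2\gamma-d-2}\Big(\frac\ell{h_n}\Big)^{2\gamma+2}\ge\frac{h_n^{2-d}}T.$$
Also $\log(1/h_n)\le C\log T$. By Proposition 1, all three variances are therefore at most $C(v_n+h_n^{2\alpha})$.

Put $m=m_{A\ell}$ and take $Q$ from Lemma 1(iii), so that $Q(0)=m(0)$. Let $P$ be the Taylor polynomial of $\mu^b$ at $0$ of degree less than $\alpha$. Then
$$(m-m(0))\mu^b=(Q-Q(0))P+(m-Q)\mu^b+(Q-Q(0))(\mu^b-P).$$
The first term integrates to zero against $K_h$. For $h\in\{h_n,\lambda h_n\}$ we obtain
$$\Big|\int K_h\,(m-m(0))\,\mu^b\Big|\le C(h/\ell)^M+Ch^\alpha(h/\ell)^{\alpha'-\alpha}\le Ch_n^\alpha .$$
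Together with Lemma 1(ii), this yields
$$\Gamma_1=m(0)\mu^b(0)+O(h_n^\alpha),\qquad \Gamma_2=m(0)\Gamma_3+O(h_n^\alpha),\qquad \Gamma_3=\mu^b(0)+o(1)\ge c.$$

Consequently
$$|\widehat m-m(0)|\le C\big(|\widehat\Gamma_2-\Gamma_2|+|\widehat\Gamma_3-\Gamma_3|+h_n^\alpha\big).$$
If $\widehat\Gamma_3\ge\Gamma_3/2$, this follows by expanding the ratio. Otherwise it holds because the left side is at most one. Finally,
$$|\widehat\mu_n-\mu^b(0)|\le2|\widehat\Gamma_1-m(0)\mu^b(0)|+C|\widehat m-m(0)|.\qquad∎$$

### B.3. Proof of Proposition 3

Let $h=\ell\vee v_n^{1/(2\alpha)}$, $q=\lceil h^2/\Delta\rceil$ and $s_j=j\sqrt{q\Delta}\asymp h$ for $1\le j\le J=\lceil\alpha\rceil$. Consider the averages
$$Y^{(j)}_k=q^{-1}\sum_{i<q}Y_{j^2(kq+i)}.$$
Their noise part divided by $s_j$ is centred, and each of its moments is uniformly bounded because $\tau^2\le q^2\Delta$. Its characteristic function $\phi_j$ thus has bounded derivatives, and $|\phi_j|\ge1/2$ on a fixed ball.

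Take a real Schwartz function $H$ with integral one and $\mathcal FH$ supported in that ball. Define $H^{(j)}$ by $\mathcal FH^{(j)}=\mathcal FH/\phi_j$. These kernels stay in a bounded subset of the Schwartz space. Let $\widehat F_j$ be the empirical mean over $k$ of $G_k=H^{(j)}_{s_j}(Y^{(j)}_k)$.

*Variance.* By (3), $(\mathbb E_yG_0^2)^{1/2}\le Ch^{-d}(1+|y|/h)^{-d-2}$. This gives the first hypothesis of Lemma 2, with $\delta=s_j^2$. The second follows from Cauchy–Schwarz for $k\le1$ and from (2) for $k\ge2$. Hence $\operatorname{Var}\widehat F_j\le C\varphi_d(h)/T\le Cv_n$.

*Bias.* By Brownian scaling, $\mathbb E\widehat F_j=F(s_j)$, where
$$F(s)=\int\mu^b(sz)\,\mathbb EH\Big(\frac1q\sum_{i<q}Z_{i/q}\Big)dz,\qquad Z_t=z+W_t+s\int_0^tb(sZ_u)\,du .$$
Put $W^*=1+\sup_{t\le1}|W_t|$ and $\mathsf Z=|z|+W^*$. Gronwall's lemma gives $|Z_t-z-W_t|\le Cs+Cs^2\mathsf Z$.

Say that a quantity has an expansion of order $\beta$ if it equals a polynomial in $s$, with coefficients $O(\mathsf Z^C)$, plus $O(s^\beta\mathsf Z^C)$. If $Z$ has an expansion of order $\beta$, Taylor's formula for $b$ shows that it has one of order $\min(\alpha,\beta+2)$. By induction it has one of order $\alpha$.

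Now expand $\mu^b$ at $0$, and expand $H$ at $z+q^{-1}\sum_{i<q}W_{i/q}$. For small $s$, all derivatives of $H$ that occur, including those in the remainder, are evaluated at points of norm at least $|z|/2-CW^*$. Their rapid decay makes every term integrable. Thus
$$F(s)=\mu^b(0)+\sum_{1\le r<J}c_rs^r+O(s^\alpha)$$
uniformly in $b$ and $q$, with $c_r$ independent of $s$.

Choose weights with $\sum_j\varpi_jj^r=\mathbf 1_{r=0}$ for $0\le r<J$. The estimator $\sum_j\varpi_j\widehat F_j$ has bias $O(h^\alpha)$. ∎

### B.4. Proof of Proposition 4

The first claim is Theorem 2(i) with $\gamma=2$.

For the second law, $K_h^\dagger(y)=(K_h-2K_h'+K_h'')(y+2)$. The density of $E_1+E_2$ at $t$ is at most $|t|$. Therefore
$$\mathbb EK_h^\dagger(y+\xi_0)^2\le C(|y|+h)h^{-5}.$$
By Lemma 1(i), the bound (5) improves to $CR^2h^{-5}$.

Take $R=\lambda\ell$ and $h=(R^2/n)^{1/(2\alpha+5)}$, which is at most $\ell$. The proof of Proposition 1 bounds the variance of $\widehat\Gamma(R,h)$ by $C(h^{2\alpha}+1/T)$. Its bias is $O(h^\alpha)$ by Lemma 1(ii). Both resulting exponents exceed $2\alpha(1+\theta/4)/(2\alpha+5)$ when $\theta<2/(\alpha+2)$. ∎

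## Appendix C. Proof of Theorem 1

### C.1. The alternatives and outline of the proof

Fix a smooth potential $V_*$ that is constant on $B(0,1)$ and equals $|y|$ outside a compact set. For smooth $g$ supported in $B(0,1)$ with $\|g\|_{C^\alpha}\le1$, consider the drift $\nabla(g-V_*)$. It belongs to $\Sigma$ if $\mathcal L$ is large, and its invariant density is $\mu_g=e^{2g-2V_*}/Z_g$. These densities are bounded perturbations of $e^{-2|y|}$, so they have a uniform spectral gap [BGL14, Chapter 4].

Let $\zeta$ be smooth, with $\mathbf 1_{B(0,1/2)}\le\zeta\le\mathbf 1_{B(0,1)}$.

**The term $v_n$.** The argument is standard. Let $a=c\sqrt{v_n}$ and take

- $g=a\zeta$ if $d=1$;
- $g=aJ^{-1}\sum_{0\le j<J}\zeta(2^j\cdot)$, with $J=\lceil\log_2T/(4\alpha)\rceil$, if $d=2$;
- $g=a\zeta(\cdot/v_n^{1/(2\alpha)})$ if $d\ge3$.

In each case $\|g\|_{C^\alpha}\le1$, $T\|\nabla g\|_2^2\le C$ and $0\le g\le g(0)=a$. Hence $\mu_g(0)-\mu_0(0)\ge ca$. By Girsanov's theorem, the Kullback divergence between the two path laws on $[0,T]$ is bounded. The two-point method gives $\mathcal R_n^*\ge cv_n$.

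**The main term.** Fix an integer $M$ with $\varepsilon(M-1)\ge4$, and set
$$h=h_n\wedge n^{-\varepsilon}\ell,\qquad a=c_0h^\alpha,\qquad w=\sqrt{h\ell},\qquad \delta=hw,\qquad L=c_1\ell^2 .$$
The constant $c_1\le1$ depends only on $f$ and $d$ and is chosen in C.5. The constant $c_0\le1$ is chosen last, and the constants $C$ do not depend on it. We have $h\ge1/n$ and
$$\ell/w=w/h=w^2/\delta=\delta/h^2\ge n^{\varepsilon/2}.\tag{6}$$

Let $\mathbf e$ be a unit vector. Let $G$ be a Schwartz function with $G(0)=1$ and $\mathcal FG$ supported in $B(\mathbf e,1/(4M))$. For $\phi\in[0,\pi]$, put
$$g_\phi^\circ(y)=a\operatorname{Re}\big(e^{i\phi}G(y/h)\big),\qquad g_\phi=g^\circ_\phi\,\zeta(\cdot/w).$$
For small $c_0$ we have $\|g_\phi\|_{C^\alpha}\le1$. The normalizing constants vary by $O(ah^d)$, so $\mu_{g_0}(0)-\mu_{g_\pi}(0)\ge ca$.

Let $I(\phi)$ be the Fisher information about $\phi$ in $Y=(Y_0,\dots,Y_n)$. We shall prove that, uniformly in $\phi$,
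$$I(\phi)\le Cn\mathsf B^2+o(1),\qquad \mathsf B=a\,h^{d/2}(\tau/\ell)^{d/2}(h/\tau)^\gamma .\tag{7}$$
By (1), $n\mathsf B^2\le c_0^2$. The Hellinger distance between the laws at $\phi=0$ and $\phi=\pi$ is at most $\frac12\int_0^\pi\sqrt{I(\phi)}\,d\phi$, which is at most $1/2$ for small $c_0$. The two-point method then gives $\mathcal R^*_n\ge ca^2$, and the theorem follows.

To prove (7), we cut the score at times when the path is away from the perturbation (C.2). Each piece has a net spatial frequency of order $1/h$ (C.3). Its conditional mean is negligible unless one observation absorbs a comparable frequency, which costs a factor $(h/\tau)^\gamma$ (C.4 and C.5).

### C.2. Reduction to one window

Fix $\phi$, write $g=g_\phi$, and denote $\partial_\phi$ by a dot. Let $\mathbb W$ be Wiener measure with Lebesgue initial law. By Girsanov's theorem and Itô's formula, the stationary law on an interval $[t,t']$ has density
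$$\sqrt{\mu_g(X_t)\mu_g(X_{t'})}\;\exp\Big(-\int_t^{t'}(U+U_*)(X_u)\,du\Big)\tag{8}$$
with respect to $\mathbb W$. Here
$$U=\tfrac12(\nabla^2g+|\nabla g|^2),\qquad U_*=\tfrac12(|\nabla V_*|^2-\nabla^2V_*).$$
Since $\alpha\ge2$, the functions $U,\dot U,U_*$ are uniformly bounded. Also, $U_*=0$ on $B(0,1)$.

Let $k_0=\lceil T/L\rceil$ and $T'=(k_0+1)L$, and extend $X$ to a stationary process on the whole line. The generator applied to $\dot g$ is $\dot U$. So the score of the path on $[-T',T']$ is
$$S=2\dot g(X_{-T'})-\dot Z_g/Z_g+\int_{-T'}^{T'}\nabla\dot g(X_u)\cdot dW_u,$$
and $I(\phi)=\|\mathbb E[S\mid Y]\|_2^2$.

**Cutting times.** Let $\eta=\zeta(\cdot/(4w))$. At each time $t=kL+jL/(2M)$, $1\le j\le M$, toss a coin with success probability $1-\eta(X_t)$, independently given $X$. Let $\sigma_k$ be the first of these $M$ times with a success, or the last of them if there is none. Define
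$$S_k=\int_{\sigma_k}^{\sigma_{k+1}}\nabla\dot g(X_u)\cdot dW_u=\dot g(X_{\sigma_{k+1}})-\dot g(X_{\sigma_k})-\int_{\sigma_k}^{\sigma_{k+1}}\dot U(X_u)\,du.\tag{9}$$

Write $S=S_-+\sum_{k=-k_0}^{k_0-1}S_k+S_+$, where $S_+$ is the stochastic integral after $\sigma_{k_0}\ge T$. Then $\mathbb E[S_+\mid Y]=0$. The variable $S_-$ is bounded, centred, and determined before time $-T+L$. By the spectral gap, $\|\mathbb E[S_-\mid Y]\|_2\le Ce^{-cT}$.

**Windows.** Let $\mathcal G_k$ be generated by $X_{(k-1)L}$, $X_{(k+3)L}$ and the $N_k$ observations made in $[(k-1)L,(k+3)L)$. Put $D_k=\mathbb E[S_k\mid\mathcal G_k]$.

For $k$ in a fixed residue class modulo $4$, these windows tile the line and are independent given their endpoints. Thus $D_k$ is also the conditional mean of $S_k$ given $Y$ and all those endpoints.

Within the class, the $D_k$ are orthogonal. Indeed, by the Markov property, the mean of $D_k$ given the past at time $(k-1)L$ is $\mathbb E[S_k\mid X_{(k-1)L}]=0$. Jensen's inequality, applied to each class, gives
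$$I(\phi)\le C\sum_{k=-k_0}^{k_0-1}\|D_k\|_2^2+o(1).$$
Since $k_0\le Cn$ and $\sum_kN_k\le4(n+1)$, the bound (7) follows from
$$\|D_k\|_2^2\le CN_k\mathsf B^2+Cn^{-2}.\tag{10}$$

### C.3. Expansion on one window

Shift the window to $[0,4L]$ and drop the index $k$ from $\mathcal G_k$ and $N_k$. Call an error *negligible* if its $L^2$ norm is $O(1/n)$. Conditional expectation preserves this property.

By (2) and (6), the probability that all $M$ coins of a group fail is at most $C(w/\ell)^{M-1}\le Cn^{-2}$. Also, $S_k$ is bounded. At a success we have $|X|\ge2w$, so the boundary terms in (9) vanish.

Average over the coins. Up to a negligible error, $S_k$ is replaced by a sum of $M^2$ variables of the form
$$F=-\Pi\int_s^{s'}\dot U(X_u)\,du .$$
Here $s\in[L,3L/2]$ and $s'\in[2L,5L/2]$ are deterministic. The weight $\Pi$ is a product of at most $2M$ factors $\eta(X_t)$ or $1-\eta(X_t)$ at deterministic times. It vanishes unless $|X_s|,|X_{s'}|\ge2w$.

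Let $\Lambda$ be the exponential factor in (8). It is bounded above and below, and $\mu_g$ is bounded. Bayes' formula gives
$$\|\mathbb E[F\mid\mathcal G]\|_{L^2(\mathbb P)}\le C\|\mathbb W[F\Lambda\mid\mathcal G]\|_{L^2(\mathbb W)}.$$

We modify $F\Lambda$ in three steps, each negligible in $L^2(\mathbb W)$. Integrating first over $X_0$, any event $E$ determined by the increments satisfies
$$\Big\|\mathbf 1_E\int_0^{4L}|\dot U(X_u)|\,du\Big\|_{L^2(\mathbb W)}\le4L\|\dot U\|_2\,\mathrm{Prob}(E)^{1/2}.$$

1. Remove $U_*$, and remove $U$ on $[s-\delta,s]\cup[s',s'+\delta]$. This changes $F\Lambda$ only if the path moves by $1/2$ within time $4L$, or by $w$ within one of these two intervals. By (6), that has probability $O(n^{-\infty})$.
2. Replace $U$ by $U^\circ=\frac12(\nabla^2g^\circ+|\nabla g^\circ|^2)$. By (6), both $U-U^\circ$ and its $\phi$-derivative are $O(n^{-\infty})$ in $L^2\cap L^\infty$.
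3. The variable is now $\Pi\cdot\partial_\phi\big(e^{-\int_s^{s'}U^\circ}\big)\cdot e^{-\int_OU^\circ}$, where $O=[0,4L]\setminus[s-\delta,s'+\delta]$. Replace both exponentials by their Taylor polynomials of degree $M$. The error is $O(L^M)=O(n^{-2})$.

Next write $U^\circ=\sum_{|\iota|\le2}e^{i\iota\phi}U_\iota$, where the $U_\iota$ do not depend on $\phi$ and
$$\operatorname{supp}\mathcal FU_\iota\subset B\Big(\frac{\iota\mathbf e}h,\frac1{2Mh}\Big),\qquad \|\mathcal FU_\iota\|_1\le C,\qquad \|U_\iota\|_2\le Cah^{d/2-2}.\tag{11}$$
The derivative $\partial_\phi$ kills every product on $[s,s']$ whose indices sum to zero. This is the purpose of varying the phase.

What remains is a linear combination, with boundedly many bounded coefficients, of terms
$$\mathsf G=\prod_l\eta(X_{s_l})\;\prod_{j=1}^{m}\int_s^{s'}U_{\iota_j}(X_{u_j})\,du_j\;\prod_{j=m+1}^{m'}\int_OU_{\iota_j}(X_{u_j})\,du_j.\tag{12}$$
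Here $1\le m\le M$, $m'\le2M$ and $\iota_1+\dots+\iota_m\ne0$. We order the factors so that $\iota_1\neq0$. For any $z_j\in\operatorname{supp}\mathcal FU_{\iota_j}$, (11) gives
$$|z_1|\ge\frac1{2h},\qquad |z_1+\dots+z_m|\ge\frac1{2h}.\tag{13}$$

### C.4. A Fourier bound for one observation

**Lemma 3.** Let $0<\nu\le1$, and let $q$ be a density with $|\log(q/f)|\le C_0\nu$. Define $\Psi:\mathbb R^d\to L^2(1/q)$ by
$$\Psi(y)=e^{-|y|^2/\nu^2}\big(f(\cdot-y)-q\big).$$
For every $M'$,
$$\|\mathcal F\Psi(z)\|\le C\nu^{d+1}(1+\nu|z|)^{-M'}+C\nu^{d/2}(\nu^{-1}+|z|)^{-\gamma}.$$
In particular, $\int\|\mathcal F\Psi(z)\|\,dz\le C_*\nu$, where $C_*\ge1$ depends only on $f$, $d$ and $C_0$.

*Proof.* We may use the equivalent norm of $L^2(1/f)$. Split $f=f_1+f_2$, with $f_1$ compactly supported and each derivative of $f_2$ bounded by a multiple of $f$. Then $\mathcal Ff_2$ decays rapidly, so $|\mathcal Ff_1(u)|\le C(1+|u|)^{-\gamma}$.

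Let $\chi(y)=e^{-|y|^2/\nu^2}$. We have $f(\cdot-y)\le e^{C|y|}f$ and $\|f-q\|\le C\nu$. Hence the derivatives of order $j$ of
$$y\mapsto\chi(y)\big(f_2(\cdot-y)-f_2+f-q\big)$$
have integrated norm at most $C\nu^{d+1-j}$. This part is bounded by the first term in the statement.

The remaining part of $\mathcal F\Psi(z)$ is $f_1*\varphi$, where $\varphi=e^{-iz\cdot}\chi-\mathcal F\chi(z)\delta_0$. The weight $1/f$ is bounded by a finite sum of exponentials $Ce^{2\beta\cdot y}$. For each such $\beta$,
$$e^{\beta\cdot}(f_1*\varphi)=(e^{\beta\cdot}f_1)*(e^{\beta\cdot}\varphi).$$
Since $f_1$ has compact support, $\mathcal F(e^{\beta\cdot}f_1)$ is still $O((1+|u|)^{-\gamma})$. With $\Phi(u)=e^{-u\cdot u/4}$, Plancherel's theorem bounds the squared $L^2$ norm of this convolution by
$$C\nu^{2d}\int(1+|u|)^{-2\gamma}\,\big|\Phi(\nu(z+u+i\beta))-\Phi(\nu z)\big|^2\,du .$$

Where $2|u|\le\nu^{-1}+|z|$, the mean value theorem bounds the difference by $C\nu(1+|u|)(1+\nu|z|)^{-M'}$. On the complement, $\Phi(\nu z)$ obeys the same bound, since $2\nu|u|\ge1$. As $2\gamma-2>d$, these contributions give the first term.

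The function $\Phi(\nu(z+u+i\beta))$ on the complement contributes at most $C\nu^d(\nu^{-1}+|z|)^{-2\gamma}$, which gives the second term.

Finally, integrating in $z$ yields $C(\nu+\nu^{\gamma-d/2})\le C_*\nu$, because $\gamma\ge d+1$. ∎

### C.5. Completion of the proof

It remains to bound $\mathbb W[\mathsf G\mid\mathcal G]$ for a term (12). Under $\mathbb W$,
$$X_t=y+\frac{t}{4L}v+B_t,$$
where $y$ has Lebesgue law, $v$ is Gaussian, and $B$ is an independent Brownian bridge on $[0,4L]$. Each coordinate of $B_t$ has variance at most $L$. Let $t_1,\dots,t_N$ be the observation times. Since $N\le1+4L/\Delta$,
$$NL/\tau^2\le5c_1.\tag{14}$$
Below, $\mathsf E$ denotes expectation over $B$.

**Step 1: orthogonal decomposition.** Given $(y,v)$, the centred and rescaled observations have density $\mathsf E\prod_if(y_i-B_{t_i}/\tau)$. By Jensen's inequality, this is at least $\prod_i\widetilde q_i(y_i)$, where
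$$\widetilde q_i=\exp\mathsf E\log f(\cdot-B_{t_i}/\tau).$$
Gaussian concentration for the Lipschitz function $\log f$ gives $\widetilde q_i\ge e^{-CL/\tau^2}\mathsf Ef(\cdot-B_{t_i}/\tau)$. Hence $e^{-CL/\tau^2}\le\int\widetilde q_i\le1$.

Put $q_i=\widetilde q_i/\int\widetilde q_i$. Then $|\log(q_i/f)|\le C_0\sqrt L/\tau$, with $C_0$ depending only on $f$ and $d$. By (14), the density of the observations is at least $c\prod_iq_i$.

In $L^2(1/q_i)$, the function $q_i$ has norm one and is orthogonal to $f(\cdot-B_{t_i}/\tau)-q_i$. Expanding the product of the error densities therefore gives
$$\|\mathbb W[\mathsf G\mid\mathcal G]\|_{L^2(\mathbb W)}^2\le C\sum_{I\subset\{1,\dots,N\}}\sup_v\int\|\mathcal N_I(y,v)\|^2\,dy,\tag{15}$$
where
$$\mathcal N_I=\mathsf E\Big[\mathsf G\bigotimes_{i\in I}\big(f(\cdot-B_{t_i}/\tau)-q_i\big)\Big]\in\bigotimes_{i\in I}L^2(1/q_i).$$

**Step 2: Fourier representation.** Let $r=|I|\ge1$ and $\nu^2=4rL/\tau^2$. By (14), $\nu^2\le20c_1$. Choose $c_1$ so that $20eC_*^2c_1\le1/2$. Lemma 3 gives
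$$f(\cdot-B_{t_i}/\tau)-q_i=e^{|B_{t_i}|^2/(4rL)}\int e^{i\omega\cdot B_{t_i}}\mathsf a_i(\omega)\,d\omega,$$
with
$$\int\|\mathsf a_i\|\le C_*\nu,\qquad \sup_{|\omega|>1/(8rh)}\|\mathsf a_i(\omega)\|\le Cr^C(\tau\ell)^{d/2}(h/\tau)^\gamma.\tag{16}$$
In the second bound, the first term of Lemma 3 is at most $Cr^{M'}(h/\ell)^{M'}$. It is absorbed by fixing $M'$ large, since $h/\ell\le n^{-\varepsilon}$ and $h\ge1/n$.

Let $\mathcal Q=\sum_{i\in I}|B_{t_i}|^2/(4rL)$. By convexity, $\mathsf Ee^{\mathcal Q}\le2^{d/2}$. Tilting by $e^{\mathcal Q}$ keeps $B$ centred Gaussian and increases its covariance. So every real linear functional $\Theta$ of finitely many values of $B$ satisfies
$$|\mathsf E\,e^{\mathcal Q+i\Theta}|\le2^{d/2}e^{-\operatorname{Var}(\Theta)/2}.$$

Represent each factor of (12) by its Fourier integral, with frequency $z_j$ for $U_{\iota_j}$ and $z'_l$ for $\eta$. The relevant functional is
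$$\Theta=\sum_jz_j\cdot B_{u_j}+\sum_lz_l'\cdot B_{s_l}+\sum_{i\in I}\omega_i\cdot B_{t_i}.$$
The variable $y$ enters only through the factor $\exp\big(iy\cdot(\sum z_j+\sum z_l')\big)$.

Apply Minkowski's inequality in $(u_j,z_j)_{j\ge2}$ and $(z'_l)$, and then Plancherel's theorem in $z_1$. With (11), this gives
$$\|\mathcal N_I\|_{L^2(dy)}\le Cah^{d/2-2}\int\prod_l|\mathcal F\eta(z_l')|\;\sup\Xi\;dz',\tag{17}$$
where
$$\Xi=\int_s^{s'}du_1\int\prod_{i\in I}\|\mathsf a_i(\omega_i)\|\,e^{-\operatorname{Var}(\Theta)/2}\,d\omega .$$
The supremum is over $(u_j)_{j\ge2}$ in their domains and $(z_j)_{j\ge1}$ in their supports.

**Step 3: three frequency regions.** We split the integral in (17).

(a) *Suppose $\sum_l|z_l'|>1/(8h)$.* The function $\eta$ varies on the scale $w$. By (6), this region has mass $O(n^{-\infty})$ under $\prod_l|\mathcal F\eta|$, whose total mass is bounded.

(b) *Suppose (a) fails, and $|\omega_i|\le1/(8rh)$ whenever $t_i\in[s-\delta,s'+\delta]$.* Let $\psi$ equal one on $[s,s']$, vanish on $O$, and be linear in between. For each coordinate of the bridge,
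$$\operatorname{Cov}\Big(B_t,\int\psi'\,dB\Big)=\psi(t),\qquad \operatorname{Var}\Big(\int\psi'\,dB\Big)=\frac2\delta.$$
Cauchy–Schwarz and (13) give
$$\operatorname{Var}\Theta\ge\frac\delta2\Big|\sum_{j\le m}z_j+\sum_l\psi(s_l)z_l'+\sum_i\psi(t_i)\omega_i\Big|^2\ge\frac{\delta}{32h^2}.$$
By (6), the Gaussian factor is $O(n^{-\infty})$.

Regions (a) and (b) thus contribute $O(n^{-\infty})(C_*\nu)^r$, uniformly in $r$. For $I=\emptyset$ the same computation applies with $\mathcal Q=0$, and there is no other region. That term is therefore negligible.

(c) *Suppose $|\omega_i|>1/(8rh)$ for some $i$ with $t_i\in[s-\delta,s'+\delta]$.* There are at most $r$ choices of $i$. Bound $\|\mathsf a_i\|$ by (16), and split the Gaussian factor into two copies of $e^{-\operatorname{Var}(\Theta)/4}$.

Since $t_i\in[L/2,3L]$, each coordinate of $B_{t_i}$ has variance at least $cL$. Completing the square in $\omega_i$ gives, for the first copy,
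$$\int e^{-\operatorname{Var}(\Theta)/4}\,d\omega_i\le C\ell^{-d}.$$

For the second copy, let $\mathcal T$ consist of $0$, $4L$ and all times occurring in $\Theta$ except $u_1$. Conditioning on $B$ at these times gives
$$\operatorname{Var}\Theta\ge\tfrac12|z_1|^2\operatorname{dist}(u_1,\mathcal T)\ge\operatorname{dist}(u_1,\mathcal T)/(8h^2).$$
This lower bound does not involve $\omega$. The set $\mathcal T$ has at most $r+4M+2$ points, so integration in $u_1$ contributes at most $Crh^2$.

The other $r-1$ frequencies contribute $(C_*\nu)^{r-1}$. Inserting these bounds in (17), and absorbing (a) and (b), we obtain
$$\|\mathcal N_I\|_{L^2(dy)}\le Cr^C(C_*\nu)^{r-1}\,ah^{d/2-2}\cdot h^2\cdot\ell^{-d}\cdot(\tau\ell)^{d/2}(h/\tau)^\gamma=Cr^C(C_*\nu)^{r-1}\mathsf B .$$

**Step 4: summation.** By (14) and the choice of $c_1$, the nonempty sets in (15) contribute at most
$$C\mathsf B^2\sum_{r\ge1}\binom Nr r^C\Big(\frac{4C_*^2rL}{\tau^2}\Big)^{r-1}\le CN\mathsf B^2\sum_{r\ge1}r^C\frac{r^{r-1}}{r!}(20C_*^2c_1)^{r-1}\le CN\mathsf B^2 .$$
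This proves (10), hence (7) and Theorem 1. ∎
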